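# How Much Reasoning Can Ensembling Replace? A Tight Lower Bound for In-Context Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Lu, Wu and Zou (2025) model test-time computing by a linear transformer that samples $N$ reasoning paths of length $t$ and averages their answers. They analyze two sampling rules. We determine how much can be gained from all others, for isotropic Gaussian regression in high dimension $d$. With $N=o(d)$ paths, the least possible gap to the Bayes risk is that of the best single path. It has order $\rho^{2t}$ for an explicit $\rho<1$. With unlimited $N$, the least possible gap has order $\rho^{4t}/t^2$. Unlimited ensembling is therefore worth a doubling of the reasoning length, plus $\Theta(\log t)$ steps. The lower bound holds for all transformer weights and all sampling algorithms. Its proof uses zonal polynomials to isolate a part of the Bayes predictor that is exactly orthogonal to every short reasoning path.

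## 1 Introduction

A language model can spend test-time computation on longer reasoning or on more samples. Chen et al. (2025) gave a framework in which both can be studied. A one-layer transformer takes a gradient step on an in-context regression problem, a sampling algorithm perturbs the result, and the endpoints of $N$ independent paths are aggregated. For continuous coefficients they bound the risk of the average under two noise transformation functions (NFTs), one constant and one linear. They leave other NFTs to future work.

Could a better NFT let many short paths replace a long one? Counting queries does not rule this out, because $d$ paths of two steps already see the whole sample covariance. Indeed, two steps suffice if the sampler is also told one determinant (Section 3.3). Any obstruction must come from what an *average* of short computations can express, however large their variance.

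**Our contributions.** Let $e_t\asymp\rho^{2t}$ be the limiting gap to the Bayes risk of the best single path of length $t$, given in (2) below.

- We prove that every ensemble of $t$-step paths has limiting gap at least $e_{2t}/((t+1)(2t+1))$, with no restriction on $N$. It also has gap at least $e_{24t+11}$, so the speed-up stays bounded however ill-conditioned the task is (Theorem 4.2).
- We construct NFTs with gap $O(e_{2t}/t^2)$. Thus the exponent and the polynomial factor in the first bound are both sharp (Theorem 4.3).
- We locate the number of paths at which ensembling begins to help. For $N=o(d)$ the optimal gap is exactly $e_t$, while any $N\gg d$ achieves $e_{2t-1}$ (Theorem 4.1).

## 2 Related Works

**Theory for transformer test-time computing.** Huang et al. (2025) showed that a transformer with chain of thought learns multi-step gradient descent, and Chen et al. (2025) added sampling. Takanami and Pehlevan (2026) compute the high-dimensional error of one deterministic path. Mirtaheri et al. (2025) give graph problems on which one long chain is worth exponentially many short ones. Our lower bound concerns averaging and persists for arbitrarily many paths.

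**Lower bounds for first-order methods.** The closest result is that of Celentano et al. (2020). They prove that Bayes approximate message passing is optimal among single runs of first-order methods with Lipschitz, coordinatewise updates. The value $e_t$ corresponds to their bound for a Gaussian prior and is not new. Matrix-vector lower bounds for general randomized algorithms appear in Braverman et al. (2020), Chewi et al. (2024) and Dereziński et al. (2026). These count all queries together, so they say nothing about an ensemble once $Nt$ exceeds $d$. Our proof for $N=o(d)$ adapts the block Krylov reduction of Chewi et al. The unlimited case needs a different argument.

**Related techniques.** Constraining the expected output of an algorithm is the idea of the polynomial method (Beals et al., 2001), which Childs et al. (2021) used for quantum matrix-vector queries. We use Gaussian conditioning as in Bolthausen (2014), random probes as in Hutchinson (1989), and the Jack polynomial formulas of Stanley (1989). Lemma C.2 is a version of the known diagonalization of Wishart fluctuations (Kusalik et al., 2007). Dereziński and Mahoney (2019) use determinant weights to remove the bias of an average in another setting.

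### 2.1 Preliminaries

**Task.** The matrix $X\in\mathbb R^{n\times d}$ has independent standard Gaussian entries. The labels are $y=Xw^*+\epsilon$, with independent $w^*\sim\mathcal N(0,I_d/d)$ and $\epsilon\sim\mathcal N(0,\sigma^2I_n)$. This is the isotropic case of the continuous task of Chen et al. We fix $\sigma>0$ and $t$, and let $d\to\infty$ with $n/d\to\gamma\in(0,\infty)$. Put
$$S=X^\top X/d,\qquad b=X^\top y/d,\qquad C=XX^\top/d+\sigma^2I_n .$$
The Bayes predictor is $\widehat w=(S+\sigma^2I)^{-1}b=X^\top C^{-1}y/d$. The excess risk is $\mathcal E(w)=\frac12\|w-w^*\|^2$. We measure an estimator by its *gap*
$$\mathcal G(w):=\mathbb E\|w-\widehat w\|^2=2\,\mathbb E\mathcal E(w)-2\,\mathbb E\mathcal E(\widehat w).$$

**Transformer.** The prompt has columns $(x_i,y_i,0,0)$ followed by $(0,0,w_0,1)$, with $w_0=0$. The model is
$$\mathtt{TF}_\theta(H)=H+VHH^\top WH/n,\qquad\theta=(V,W).$$
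At each step the last output column is passed to a sampling algorithm, which appends a token. The answer $w_t$ is the coefficient block of the $t$-th new token.

Chen et al. use weights $\theta_{\mathtt{GD}}$ and an NFT $\phi$, for which
$$\widetilde w_\ell=w_\ell-\frac{\eta d}{n}(Sw_\ell-b),\qquad w_{\ell+1}=\widetilde w_\ell+\phi_{\xi_\ell}(\widetilde w_\ell),\tag{1}$$
with fresh Gaussian vectors $\xi_\ell$. The ensemble $w_{\mathtt{avg}}$ is the mean of the answers of $N$ independently sampled paths.

## 3 Ensembling with General Sampling Algorithms

### 3.1 The Framework

**Definition 3.1 (Optimal gap).** A *general sampler* chooses each token as a measurable function of a private random seed and of all earlier tokens and transformer outputs on its own path. Let $\mathcal G_d(t,N)$ be the infimum of $\mathcal G(w_{\mathtt{avg}})$ over all weights $\theta$ and all general samplers. Let $\mathcal G_d(t,\infty)=\inf_N\mathcal G_d(t,N)$.

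Here a transformer output means the column passed to the sampler. The definition includes every NFT, as well as momentum, conjugate gradients and importance weighting. Our lower bounds hold for this whole class.

Our constructions are *regular*. They use $\theta_{\mathtt{GD}}$ and a Gaussian or finite seed. They choose tokens continuously from the seed and the past gradients $Sw_\ell-b$, and their answers are square-integrable. A regular sampler learns $b$ at the first step and can then obtain $t-1$ products with $S$. Its memory can be removed.

**Proposition 3.2 (NFTs suffice).** Fix $n,d,t,N$. The gap of any regular sampler is a limit of gaps of samplers of the form (1), for suitable $\eta$ and $\phi$.

The proof is in Appendix A. All our upper bounds therefore hold within the original framework.

### 3.2 Case Study 1: A Sampler That Doubles the Degree

Let $p(x)=\sum_{i=0}^{2t-2}c_ix^i$. The *probe sampler* draws $u\sim\mathcal N(0,I_d)$, computes $Su,\dots,S^{t-1}u$, and answers
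$$w_t=\sum_{i=0}^{2t-2}c_i\,S^{\lfloor i/2\rfloor}u\,\langle S^{\lceil i/2\rceil}u,b\rangle .$$
Its conditional mean is $p(S)b$. For the constant and linear NFTs, the conditional mean has this form with degree at most $t-1$.

### 3.3 Case Study 2: One Extra Number Removes the Need for Length

Suppose the sampler were also told $\Delta=\det(I+S/\sigma^2)$. It could emit $w_1=u\sim\mathcal N(0,I_d)$ and answer
$$w_2=\sigma^{-2}\Delta^{1/2}\exp\!\big(-u^\top Su/(2\sigma^2)\big)\,uu^\top b .$$
A Gaussian integral gives $\mathbb E_uw_2=\widehat w$. The variance is finite, so the gap tends to zero as $N\to\infty$, with $t=2$. Hence no argument that reveals the spectrum of $S$ to the algorithm can give a lower bound for unlimited ensembles.

## 4 Analysis of the Optimal Ensemble

Let $\tau=1+\gamma+\sigma^2$, and let $\rho\in(0,1)$ solve $\sqrt\gamma(\rho+\rho^{-1})=\tau$. Define
$$e_j:=\frac{\sqrt\gamma\,\rho}{1+\rho^{-2}+\dots+\rho^{-2j}}.\tag{2}$$

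The first result identifies the baseline and the number of paths needed to beat it. It is proved in Appendix B.

**Theorem 4.1 (Threshold at $N\asymp d$).** Fix $t\ge1$.

1. If $N=o(d)$, then $\mathcal G_d(t,N)\to e_t$.
2. If $N/d\to\infty$, then $\limsup_d\mathcal G_d(t,N)\le e_{2t-1}$.

Our main results are the next two theorems, proved in Appendix D.

**Theorem 4.2 (Lower bound for any number of paths).** For all $t\ge1$ and $\gamma,\sigma>0$,
$$\liminf_{d\to\infty}\mathcal G_d(t,\infty)\ \ge\ \max\Big\{\frac{e_{2t}}{(t+1)(2t+1)},\ e_{24t+11}\Big\}.$$

**Theorem 4.3 (Matching construction).** There is a constant $K(\gamma,\sigma)$ such that for all $t\ge2$,
$$\limsup_{d\to\infty}\mathcal G_d(t,\infty)\ \le\ K(\gamma,\sigma)\,\frac{e_{2t}}{t^2}.$$

We draw three consequences.

(i) *The exchange rate.* For fixed $\gamma,\sigma$, the best unlimited ensemble has gap $\Theta(\rho^{4t}/t^2)$. It matches one optimal path of length
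$$2t+\frac{\log t}{\log(1/\rho)}+O(1).$$
For large $t$ it beats every predictor $p(S)b$ with $\deg p\le2t$ by a factor of order $t^2$. So polynomial degree alone does not describe the limit.

(ii) *Ill-conditioned tasks.* Take $\gamma=1$ and let $\sigma\to0$ after $d\to\infty$. The Bayes risk vanishes and $e_t\to1/(t+1)$. Every ensemble then has $\mathbb E\|w_{\mathtt{avg}}-w^*\|^2\ge1/(24t+12)$ in the limit. Error $\varepsilon$ requires $\Omega(1/\varepsilon)$ sequential steps.

(iii) *Room for improvement.* By Jensen's inequality and Lemma B.1, the two NFTs of Chen et al. have limiting gap at least $e_t$ for every $N$. Another NFT doubles the exponent of $e_t$, and no sampler achieves a larger exponent.

The idea of Theorem 4.2 is that one path observes the projection of $X$ onto a linear space of matrices of rank at most $2t$. Suppose a polynomial vanishes on all matrices of that rank. Its Hermite version is then uncorrelated with the answer of every path, and hence with every average of answers. Zonal polynomials measure how much of $\widehat w$ lies in these directions.

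## 5 Conclusions and Limitations

For isotropic in-context regression, ensembling gives no gain over the best single path until $N$ reaches order $d$. Beyond that it doubles the convergence exponent, and further paths can add only a factor of order $t^2$.

The results take $d\to\infty$ at fixed $t$ and do not cover polynomially decaying covariances. They concern averaging, and not best-of-$N$ or voting. We do not quantify the number of paths in Theorem 4.3, and the constant 24 is not claimed to be sharp.

## Appendix A: Proofs for Section 3

**Notation.** Matrices carry the Frobenius inner product, except that $\|S\|_{\rm op}$ is the operator norm. We write $\|A\|_{L^2}^2=\mathbb E\|A\|^2$.

### A.1 Proof of Proposition 3.2

Project the final answer onto a ball of radius $R$. Round the seed, if Gaussian, and each observed gradient to the finite grid $\delta\mathbb Z^d\cap[-1/\delta,1/\delta]^d$. There are then finitely many rounded histories of length less than $t$. Assign them distinct tokens, each within $\delta$ of the token prescribed for that history. Assign $0$ to the empty history.

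Define the NFT as follows. Given $\widetilde w$, find the nearest assigned token $w$, which identifies a history. Append the rounded value of $\frac n{\eta d}(w-\widetilde w)$ to that history. If the history was empty, also generate the seed from $\xi$. Return the token of the new history, or the projected answer if its length is $t$.

For fixed $\delta,R$ all outputs are bounded. By (1), the probability that every token is identified correctly tends to one as $\eta\to0$. As $\delta\to0$, continuity shows that the answer of the rounded sampler converges to the projected answer, and both are bounded by $R$. Finally let $R\to\infty$. Each of the three limits holds in $L^2$, so the gaps converge. ∎

### A.2 Two Facts About General Samplers

**Lemma A.1.** Let $\Gamma=[X\ y]^\top[X\ y]/d$.

1. A path of length $t$ can be simulated with $t$ adaptive products $\Gamma q$.
2. $\mathbb E\|w_t\|^2\le N\,\mathbb E\|w_{\mathtt{avg}}\|^2$.

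*Proof.* If $h$ is the last token, the last output column is $h+V(HH^\top)Wh/n$. The matrix $HH^\top$ is $d\Gamma$, padded with zeros, plus outer products of known tokens. This proves the first claim.

For the second, assume that the right side is finite and condition on the data. Independent summands of a square-integrable sum are square-integrable. If $m$ and $v$ are the conditional mean and total variance of $w_t$, the two conditional second moments are $\|m\|^2+v$ and $\|m\|^2+v/N$. ∎

## Appendix B: Proof of Theorem 4.1

### B.1 Polynomial Predictors

Give power series in $z$ the inner product for which $1,z,z^2,\dots$ are orthonormal. Let $z^*$ be the adjoint of multiplication by $z$. Define
$$T=\tau+\sqrt\gamma(z+z^*)=\frac{\sqrt\gamma}{\rho}(1+\rho z)^*(1+\rho z),\qquad v^\star=\sqrt\gamma\,T^{-1}1=\frac{\rho}{1+\rho z}.\tag{3}$$
Let $\mathcal K_j=\operatorname{span}(b,Sb,\dots,S^{j-1}b)$.

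**Lemma B.1.** For each $j\ge1$, $\operatorname{dist}(\widehat w,\mathcal K_j)^2\to e_j$ in probability. Moreover, some fixed polynomial $p$ of degree less than $j$ has $\mathcal G(p(S)b)\to e_j$.

*Proof.* By the Marchenko–Pastur theorem, the spectral distribution of $S$ converges to a law $\mu$ with $x\,\mu(dx)=\gamma\,\mathrm{sc}(dx)$. Here $\mathrm{sc}$ is the semicircle law with center $1+\gamma$ and radius $2\sqrt\gamma$. Also $\|S\|_{\rm op}$ converges in probability and has bounded moments.

Given $X$, we have $b\sim\mathcal N(0,S(S+\sigma^2I)/d)$. So the spectral measure of $S$ at $b$ converges to $\nu=\gamma(x+\sigma^2)\,\mathrm{sc}$, and
$$\|p(S)b-\widehat w\|^2\to\int\Big(p(x)-\frac1{x+\sigma^2}\Big)^2d\nu$$
in probability and in mean. The limiting quadratic in the coefficients of $p$ is strictly convex, so the minima also converge in probability.

Identify the $i$-th orthonormal polynomial of $\mathrm{sc}$ with $z^i$. The Chebyshev recurrence turns multiplication by $x+\sigma^2$ into $T$. If $\sqrt\gamma\,p$ corresponds to $v$, the integral equals
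$$\langle T(v-v^\star),v-v^\star\rangle=\frac{\sqrt\gamma}\rho\|(1+\rho z)v-\rho\|^2 .$$
The products $(1+\rho z)v$ are the polynomials of degree at most $j$ that vanish at $-1/\rho$. The squared distance from the constant $\rho$ to this hyperplane is $\rho^2/\sum_{i=0}^j\rho^{-2i}$. ∎

### B.2 Upper Bounds

A deterministic path can compute $p(S)b$ for $\deg p<t$, which gives $e_t$.

For the probe sampler, take $p$ from Lemma B.1 with $j=2t-1$. We have
$$\mathbb E_u\|S^iu\,\langle S^{l}u,b\rangle\|^2=\operatorname{Tr}(S^{2i})\|S^lb\|^2+2\|S^{i+l}b\|^2 .$$
Thus one answer has second moment $O(d)$, and the gap is $e_{2t-1}+o(1)+O(d/N)$.

### B.3 Lower Bound for $N=o(d)$

Choose a constant $K$ so that the following event $\Omega$ has probability tending to one: $\|S\|_{\rm op}\le K$, $\|b\|\le K$, and both matrices
$$(b^\top S^{i+l}b)_{0\le i,l<t},\qquad(\operatorname{Tr}S^{i+l}/d)_{0\le i,l\le t}$$
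are $\succeq I/K$. This is possible because $\nu$ and $\mu$ have infinite support. Put $Z=\mathbf 1_\Omega(I-\Pi_{\mathcal K_t})\widehat w$, where $\Pi$ denotes orthogonal projection. Then $Z$ is bounded and $\mathbb E\langle Z,\widehat w\rangle=\mathbb E\|Z\|^2\to e_t$. We claim that, uniformly over weights and samplers,
$$|\mathbb E\langle Z,w_t\rangle|\le O(d^{-1/2})\|w_t\|_{L^2}.\tag{4}$$

**Enlarging the transcript.** Fix the seed, reveal $\|y\|$, and set $\mathcal V_0=\{0\}$. When the $\ell$-th query is $(a,c)\in\mathbb R^d\times\mathbb R$, choose from the known information a unit vector $v_\ell\perp\mathcal V_{\ell-1}$ with $a\in\mathcal V_{\ell-1}+\mathbb Rv_\ell$. Reveal $b$ and the action of $S$ on that space. This determines the reply. Set
$$\mathcal V_\ell=\mathcal V_{\ell-1}+S\mathcal V_{\ell-1}+\operatorname{span}(b,v_\ell,Sv_\ell),\tag{5}$$
and let $\mathcal F_\ell$ denote all information revealed so far.

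Given $\mathcal F_\ell$, the law of $(S,b)$ is invariant under $(S,b)\mapsto(OSO^\top,Ob)$ for orthogonal $O$ fixing $\mathcal V_\ell$ pointwise. This follows by induction. The new observations are equivariant under the maps fixing $\mathcal V_{\ell-1}$ and $v_\ell$, and conditioning on them preserves invariance under their stabilizer. Reflecting $\mathcal V_t^\perp$ now gives
$$\mathbb E[Z\mid\mathcal F_t]=\mathbb E[\Pi_{\mathcal V_t}Z\mid\mathcal F_t].$$
So (4) will follow from $\mathbb E\|\Pi_{\mathcal V_t}Z\|^2=O(1/d)$.

**Removing adaptivity.** Consider a bounded rotation-invariant function of $(S,b,\mathcal V_\ell)$. By the invariance above, its expectation given $\mathcal F_{\ell-1}$ is the same for every choice of unit $v_\ell\perp\mathcal V_{\ell-1}$. We may therefore replace $v_\ell$ in (5) by an independent $g_\ell\sim\mathcal N(0,I/d)$. Averaging over $g_\ell$ leaves an invariant function of $(S,b,\mathcal V_{\ell-1})$. Applying this for $\ell=t,\dots,1$ yields
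$$\mathbb E\|\Pi_{\mathcal V_t}Z\|^2\le\mathbb E\|\Pi_{\mathcal V}Z\|^2,\qquad\mathcal V=\mathcal K_t+\operatorname{span}\{S^ig_\ell:0\le i\le t,\ 1\le\ell\le t\}.$$

Condition on $(S,b)$ in $\Omega$. The Gram matrix of the generators of $\mathcal V$ has a block diagonal mean $\succeq I/K$, and its entries have variance $O(1/d)$. By Chebyshev's inequality it is $\succeq I/(2K)$ with probability $1-O(1/d)$. On that event, since $Z\perp\mathcal K_t$,
$$\|\Pi_{\mathcal V}Z\|^2\le2K\sum_{i,\ell}\langle Z,S^ig_\ell\rangle^2 .$$
The right side has mean $O(1/d)$. The complementary event contributes $O(1/d)$ because $Z$ is bounded. This proves (4).

**Conclusion.** Write $\mathcal G=\mathcal G(w_{\mathtt{avg}})$. By (4) and Lemma A.1,
$$\|Z\|_{L^2}\sqrt{\mathcal G}\ge\mathbb E\langle Z,\widehat w-w_{\mathtt{avg}}\rangle\ge\|Z\|_{L^2}^2-O(\sqrt{N/d})\,(1+\sqrt{\mathcal G}).$$
Hence $\liminf\mathcal G_d(t,N)\ge e_t$. ∎

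## Appendix C: Technical Results for Unlimited Ensembles

### C.1 Polynomials That Short Paths Cannot See

For a polynomial $f$ in the entries of $X$, its Wick (Hermite) version is
$${:}f{:}(X)=\mathbb E_{X'}f(X+\mathrm iX'),$$
where $X'$ is an independent copy of $X$. This operation commutes with derivatives and satisfies
$$X_{rs}\,{:}f{:}={:}X_{rs}f{:}+{:}\partial_{rs}f{:}.\tag{6}$$
By Wick's formula, the expected product of two Wick monomials is the number of bijections between their factors that match equal variables.

**Lemma C.1.** Suppose $f$ vanishes on all matrices of rank at most $k$. Let $\mathcal T$ be the transcript of a deterministic algorithm making $k$ adaptive queries of the forms $Xu$ and $X^\top u'$. Then $\mathbb E[{:}f{:}(X)\mid\mathcal T]=0$.

*Proof.* Let the columns of $U$ and $U'$ be the queries of the two kinds. The transcript reveals the projection $X_L$ of $X$ onto the linear space $L=\{AU^\top+U'B^\top\}$, where $A,B$ are arbitrary. Each query reveals a projection chosen from earlier replies. By induction, given $\mathcal T$, the remainder $X_\perp$ is standard Gaussian on $L^\perp$.

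Decompose $X'$ in the same way. The vector $X_\perp+\mathrm iX'_\perp$ is a circular complex Gaussian, so all nonconstant monomials in it have mean zero. Therefore
$$\mathbb E[{:}f{:}(X)\mid\mathcal T]=\mathbb E_{X'}f(X_L+\mathrm iX_L').$$
Every matrix in $L$ has rank at most $k$. So $f$ vanishes on $L$, and hence on its complexification. ∎

### C.2 The High-Dimensional Limit

Let $\Lambda=\mathbb R[p_1,p_2,\dots]$ be the ring of symmetric functions, with power sums $p_l$. For a partition $\mu$ with $m_l$ parts equal to $l$, put
$$p_\mu=\prod_lp_l^{m_l},\qquad\zeta_\mu=\prod_l(2l)^{m_l}m_l!.$$
Make the monomials $z^ip_\mu$ of $\Lambda[z]$ orthogonal, with squared norm $\zeta_\mu$ and degree $i+|\mu|$. Formula (3) defines $T$ and $v^\star$ on the completion of this space.

Define two linear maps into $d\times n$ matrix polynomials by
$$(z^ip_\mu)[X]=(X^\top X)^iX^\top p_\mu(X^\top X),\qquad\iota(z^ip_\mu)=\frac{{:}(z^ip_\mu)[X]{:}}{(nd)^{(i+|\mu|+1)/2}},$$
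where $p_l(A)=\operatorname{Tr}A^l$. In this notation $\widehat w=\sqrt{n/d}\;\iota(1)C^{-1}y$.

**Lemma C.2.** For fixed $f,f'\in\Lambda[z]$ and $a\in\{-1,0,1\}$,
$$\mathbb E\langle\iota(f)C^a,\iota(f')\rangle\to\langle T^af,f'\rangle .$$

*Proof.* Let $Y_e=X^\top XX^\top\cdots$ have $e$ factors, with $Y_0=I_d$. Represent $Y_e\,p_\mu(X^\top X)$ by a bipartite *diagram*, consisting of a path with $e$ edges and a cycle with $2l$ edges for each part $l$ of $\mu$. Edges are entries of $X$. Vertices are row or column indices, and all are summed except the ends of the path. A diagram with $E$ edges has $E+1$ vertices.

**The case $a=0$.** By Wick's formula, the expected inner product of two Wick diagrams is a sum over bijections of their edges. Identify corresponding endpoints of matched edges, and corresponding ends of the paths. The bijection contributes $n^{\#\text{row classes}}d^{\#\text{column classes}}$.

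Each class meets both diagrams, so there are at most $E+1$ classes. Equality holds exactly for isomorphisms preserving sides and path ends. In particular, a Wick diagram has $L^2$ norm $O(d^{(E+1)/2})$. The diagram of $z^ip_\mu$ has $i+|\mu|+1$ vertices on each side and $\zeta_\mu$ such automorphisms. This proves the case $a=0$.

**The case $a=1$.** Multiply ${:}Y_ep_\mu{:}$ on the right by the next factor, $X$ or $X^\top$. By (6), the result is ${:}Y_{e+1}p_\mu{:}$ plus one term for each edge. In that term the edge is deleted, the old end of the path is glued to the edge's endpoint on the same side, and the other endpoint becomes the new end.

Deleting the last edge of the path leaves a free index. This gives ${:}Y_{e-1}p_\mu{:}$ times $n$ for odd $e$, or times $d$ for even $e\ge2$. Any other deletion gives a diagram with $E-1$ edges and coefficient one. Two applications give, with $j=i+|\mu|$,
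$${:}Y_{2i+1}p_\mu{:}\,XX^\top={:}Y_{2i+3}p_\mu{:}+(n+d)\,{:}Y_{2i+1}p_\mu{:}+nd\,{:}Y_{2i-1}p_\mu{:}+O_{L^2}(d^{j+1}).$$
The third term is absent when $i=0$. After normalization,
$$\|\iota(f)C-\iota(Tf)\|_{L^2}\to0,\tag{7}$$
which proves the case $a=1$.

**The case $a=-1$.** For $h\in\Lambda[z]$, (7) and $C\succeq\sigma^2I$ give
$$\limsup_d\|\iota(f)C^{-1}-\iota(h)\|_{L^2}\le\sigma^{-2}\|f-Th\|.$$
Let $h\to T^{-1}f$ and apply the case $a=0$. ∎

### C.3 Zonal Polynomials

Let $J_\lambda$ be the Jack polynomials with parameter 2, also called zonal polynomials. Write $\ell(\lambda)$ for the number of rows of $\lambda$. We use the following published facts. The first three are in Stanley (1989), and the fourth is in Muirhead (1982, §7.2).

- **(Z1)** The $J_\lambda$ with $\lambda\vdash m$ form an orthogonal basis of the degree-$m$ part of $\Lambda$. Moreover $\|J_\lambda\|^2=\prod(2\,\mathrm{arm}+\mathrm{leg}+1)(2\,\mathrm{arm}+\mathrm{leg}+2)$, with the product over the boxes of $\lambda$.
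- **(Z2)** Substituting $x$ for every $p_l$ sends $J_\lambda$ to $\prod_{(i,j)\in\lambda}(x+2(j-1)-(i-1))$.
- **(Z3)** In $k$ variables, $J_\lambda$ vanishes if $\ell(\lambda)>k$. The other $J_\lambda$ remain linearly independent.
- **(Z4)** For symmetric $d\times d$ matrices $A,B$, Haar orthogonal $O$ and $d\ge m$, we have $\mathbb E(\operatorname{Tr}AOBO^\top)^m=\sum_{\lambda\vdash m}c_{\lambda,d}J_\lambda(A)J_\lambda(B)$, with all $c_{\lambda,d}>0$.

Split $p_m=p_m^{\le k}+p_m^{>k}$ according to the number of rows in its zonal expansion. Set $g(m,k)=\|p_m^{>k}\|^2/\|p_m\|^2$, which is zero for $m\le k$.

**Lemma C.3.** For $m>k\ge1$,
$$g(k+1,k)=\frac2{(k+1)(k+2)},\qquad g(m,k)\le\frac{(m-k+1)^3}{k^2}.$$
Furthermore,
$$\sum_{m>k}\frac{g(m,k)}{m(m+1)}\ge\frac1{12(k+1)}.$$

*Proof.* Taking the coefficient of $x$ in (Z2), the coefficient of $p_m$ in $J_\lambda$ is
$$\vartheta_\lambda=\prod_{(i,j)\ne(1,1)}\big(2(j-1)-(i-1)\big).$$
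Since $\|p_m\|^2=2m$, the partition $\lambda$ carries the fraction $\pi(\lambda)=2m\vartheta_\lambda^2/\|J_\lambda\|^2$ of this squared norm.

The fraction is zero if $\lambda$ contains the box $(3,2)$. The remaining partitions with at least two rows are $\lambda=(\alpha,\beta,1^c)$, with $\alpha\ge\beta\ge1$ and $c\ge0$. For these,
$$|\vartheta_\lambda|=(2\alpha-2)!!\,(2\beta-3)!!\,(c+1)!,\qquad\|J_\lambda\|^2=\frac{(2\alpha-1)!\,(2\beta-2)!\,c!\,(c+1)!}{2\alpha-2\beta+1}\,Q,$$
where $Q=(2\alpha+c+1)(2\alpha+c)(2\beta+c)(2\beta+c-1)$. Therefore
$$\pi(\lambda)=\frac{2m(c+1)(2\alpha-2\beta+1)A_\alpha B_\beta}{Q},\qquad A_\alpha=\frac{(2\alpha-2)!!}{(2\alpha-1)!!},\quad B_\beta=\frac{(2\beta-3)!!}{(2\beta-2)!!}.$$
Taking $\alpha=\beta=1$ and $c=k-1$ gives the first claim.

Now fix $m,c$ and put $r=m-c$. The sum of $2\alpha-2\beta+1$ over $\alpha\ge\beta\ge1$ with $\alpha+\beta=r$ is $r(r-1)/2$.

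For the upper bound, use $A_\alpha B_\beta\le1$ and $Q\ge m(m+1)(c+1)(c+2)$. Partitions with $c+2>k$ rows then have total fraction at most $r(r-1)/k^2$. Sum over $2\le r\le m-k+1$.

For the lower bound, the AM–GM inequality gives $Q\le m^4$. Also $A_\alpha B_\alpha=1/(2\alpha-1)$, and $\sqrt i\,B_i$ is decreasing because $B_{i+1}/B_i=1-1/(2i)$. Hence
$$A_\alpha B_\beta\ge\frac1{2\sqrt{\alpha\beta}}\ge\frac1r.$$
With $s=c+1$, partitions with $s+1$ rows thus have total fraction at least $s(m-s)/m^3$. For $m\ge2$ we have $m^3\le(m-1)(m+2)(m+3)$. So the sum in the lemma is at least
$$\sum_{s\ge k}s\sum_{m>s}\frac{m-s}{(m-1)m(m+1)(m+2)(m+3)}=\sum_{s\ge k}\frac{1}{12(s+1)(s+2)}=\frac1{12(k+1)},$$
where the sums telescope. ∎

Let $\mathcal M$ be the set of $f\in\Lambda[z]$ that become the zero polynomial under the substitution $z=s_1$, $p_l=s_1^l+\dots+s_k^l$. It is a graded ideal. Define
$$D:\Lambda\to\Lambda[z],\qquad DF=\sum_ll\,z^{l-1}\frac{\partial F}{\partial p_l}.$$

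**Lemma C.4.**

1. If $f\in\mathcal M$, then $f[X]=0$ whenever $\operatorname{rank}X\le k$.
2. The element $f_j=Dp_{j+1}^{>k}/(j+1)$ lies in $\mathcal M$ and is homogeneous of degree $j$. It satisfies $\|f_j\|^2=\langle f_j,z^j\rangle=g(j+1,k)$.

*Proof.* Write a singular value decomposition $X=\sum_{i\le k}\sqrt{s_i}\,u_iv_i^\top$. Then $f[X]=\sum_if(s_i;p(s))\sqrt{s_i}\,v_iu_i^\top$. Each coefficient vanishes by symmetry, which proves the first claim.

The substitution sends $DF$ to $\partial_{s_1}F(s_1,\dots,s_k)$, so $f_j\in\mathcal M$ by (Z3). The vectors $Dp_\mu$ are mutually orthogonal, and
$$\|Dp_\mu\|^2=\sum_{l:\,m_l>0}(lm_l)^2\frac{\zeta_\mu}{2lm_l}=\frac{|\mu|}2\zeta_\mu .$$
Thus $D$ is a multiple of an isometry in each degree. Since $Dp_{j+1}=(j+1)z^j$, the identities follow from the definition of $g$. ∎

## Appendix D: Proofs of Theorems 4.2 and 4.3

### D.1 Proof of Theorem 4.2

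Take $k=2t$.

**Step 1: exact orthogonality.** Fix a nonzero $f\in\mathcal M$ and put $Z=\iota(f)C^{-1}y$. Consider any ensemble with finite gap. Its answers are square-integrable by Lemma A.1. Since $\mathbb E[\epsilon\mid X,y]=\sigma^2C^{-1}y$,
$$\mathbb E\langle Z,w_t\rangle=\sigma^{-2}\,\mathbb E\langle\iota(f)\epsilon,w_t\rangle .$$

Condition on $w^*$, $\epsilon$ and the seed, which leaves $X$ standard Gaussian. A product of $\Gamma$ with $(a,c)$ can now be computed from two queries to $X$:
$$u=X(a+cw^*)+c\epsilon,\qquad X^\top u,\qquad y^\top u=\langle w^*,X^\top u\rangle+\langle\epsilon,u\rangle .$$
So $w_t$ is a function of a transcript of $2t$ queries. Apply Lemmas C.1 and C.4 to each homogeneous part of $f$. They show that $\iota(f)$ has conditional mean zero given this transcript. Hence, for every $d$ and $N$,
$$\mathbb E\langle Z,w_{\mathtt{avg}}\rangle=0 .$$

Given $X$, the vector $y$ has covariance $C$. Lemma C.2 therefore gives $\mathbb E\|Z\|^2\to\langle T^{-1}f,f\rangle$ and $\mathbb E\langle Z,\widehat w\rangle\to\langle f,v^\star\rangle$. Neither quantity depends on the ensemble. By Cauchy–Schwarz,
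$$\mathcal G_\infty:=\liminf_d\mathcal G_d(t,\infty)\ge\frac{\langle f,v^\star\rangle^2}{\langle T^{-1}f,f\rangle}.\tag{8}$$

**Step 2: choosing $f$.** Let $\mathcal M_j$ be the degree-$j$ part of $\mathcal M$, and fix $L\ge k$. Let $x$ be the projection of $v^\star$ onto $T^{-1}(\mathcal M_0+\dots+\mathcal M_L)$ in the inner product $\langle T\cdot,\cdot\rangle$. Then $x-v^\star\perp\mathcal M_j$ in the original inner product for $j\le L$. Taking $f=Tx$ in (8) gives
$$\mathcal G_\infty\ge\langle Tx,x\rangle=\frac{\sqrt\gamma}\rho\|r\|^2,\qquad r:=(1+\rho z)x .$$
The homogeneous parts satisfy $x_j=\sum_{i\le j}(-\rho z)^{j-i}r_i$.

Setting $z=1$ maps each homogeneous part of $\Lambda[z]$ isometrically into $\Lambda$. Denote this map by a bar. Since $z\mathcal M_{j-1}\subseteq\mathcal M_j$, the spaces $\overline{\mathcal M}_j$ increase with $j$. Let $P_j$ be the projection onto $\overline{\mathcal M}_j\ominus\overline{\mathcal M}_{j-1}$, with $\mathcal M_{-1}=\{0\}$. Put $q_j=\|P_j1\|^2$.

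The degree-$j$ part of $v^\star$ is $\rho(-\rho z)^j$. So for $j\le L$,
$$\rho(-\rho)^jP_j1=P_j\bar x_j=\sum_{i\le j}(-\rho)^{j-i}P_j\bar r_i .$$
Cauchy–Schwarz and (2) give
$$q_je_j\le\frac{\sqrt\gamma}\rho\sum_i\|P_j\bar r_i\|^2.$$
The projections $P_j$ are mutually orthogonal. Summing over $j\le L$ and letting $L\to\infty$ yields
$$\mathcal G_\infty\ge\sum_{j\ge0}q_je_j.\tag{9}$$
By Lemma C.4, the projection of $1$ onto $\overline{\mathcal M}_j$ has squared norm at least $g(j+1,k)$. Thus
$$g(j+1,k)\le q_0+\dots+q_j\le1.\tag{10}$$

**Step 3: evaluating the bound.** The sequence $e_j$ decreases. By (9), (10) and Lemma C.3,
$$\mathcal G_\infty\ge g(k+1,k)\,e_k=\frac{e_{2t}}{(t+1)(2t+1)}.$$

For the second bound, put $\kappa=\log\rho^{-2}$ and write $e_j=\psi(1/(j+1))$, where
$$\psi(u)=\frac{\sqrt\gamma\,\rho\,(\rho^{-2}-1)}{\exp(\kappa/u)-1},\qquad\psi(0)=0 .$$
The derivative $\psi'(u)$ is a positive constant times $(h/\sinh h)^2$, with $h=\kappa/(2u)$. So $\psi$ is increasing and convex. Summation by parts, (10) and Lemma C.3 give
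$$\sum_j\frac{q_j}{j+1}\ge\sum_m\frac{g(m,k)}{m(m+1)}\ge\frac1{24t+12}.$$
Apply Jensen's inequality to (9), placing the mass $1-\sum_jq_j$ at $0$. It gives $\mathcal G_\infty\ge\psi(1/(24t+12))=e_{24t+11}$. ∎

### D.2 Proof of Theorem 4.3

Now take $k=2t-2$, with $f_j$ as in Lemma C.4. Fix $L\ge k$, assume $d>L$, and set
$$v=\sum_{j\le L}\rho(-\rho)^j(z^j-f_j)=\sum_{j\le L}\rho(-\rho)^j\frac{Dp^{\le k}_{j+1}}{j+1}.$$
We construct a regular sampler whose conditional mean is $\iota(v)y$.

**Step 1: a space of computable polynomials.** Let $\mathcal P$ be the span of the functions $(\operatorname{Tr}SB)^m$, for $m\ge0$ and symmetric $B$ of rank at most $k$. It has three properties.

*(a) It contains $J_\lambda(S)$ whenever $\ell(\lambda)\le k$ and $|\lambda|\le d$.* Apply (Z4) with $A=S$ and diagonal $B$ of rank at most $k$. The left side lies in $\mathcal P$. By (Z3), linear combinations over such $B$ isolate each $J_\lambda(S)$.

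*(b) It is closed under taking Wick versions.* Write $B=UB_0U^\top$ with $U\in\mathbb R^{d\times k}$. The Wick version of $(\operatorname{Tr}SB)^m$ is a polynomial in $XU$ that is invariant under left multiplication by orthogonal matrices. By the first fundamental theorem of invariant theory, it is a polynomial in $U^\top SU$. Every such polynomial lies in $\mathcal P$, since powers of linear forms span all polynomials.

*(c) It is spanned using only $B=\frac12(UU'^\top+U'U^\top)$ with $U,U'\in\mathbb R^{d\times(t-1)}$.* Write $B=\sum_{i\le k}\beta_iu_iu_i^\top$. If the signs of the $\beta_i$ alternate, then $B$ has the required form, because $aa^\top-a'a'^\top$ is the symmetric part of $(a+a')(a-a')^\top$. The function $(\operatorname{Tr}SB)^m$ depends polynomially on $\beta$. A polynomial map that lies in a linear subspace on an open orthant lies in it everywhere.

**Step 2: the sampler.** The chain rule gives $(DF)[X]=\frac12(\nabla_XF(X^\top X))^\top$. Derivatives commute with taking Wick versions. So by (a) and (b), $\iota(v)=(\nabla_Xh)^\top$ for some $h\in\mathcal P$. Also
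$$\big(\nabla_X(\operatorname{Tr}SB)^m\big)^\top y=2m(\operatorname{Tr}SB)^{m-1}Bb .$$
By (c), there is a finite representation
$$\iota(v)y=\sum_{i=1}^Rc_i\big(\operatorname{Tr}U_i'^\top SU_i\big)^{m_i}B_ib,$$
where $c_i,m_i,B_i$ and $U_i,U_i'\in\mathbb R^{d\times(t-1)}$ do not depend on the data.

The sampler draws $i$ uniformly and emits the columns of $U_i$ as $w_1,\dots,w_{t-1}$. It thereby learns $b$ and $SU_i$. It answers with $R$ times the $i$-th summand. This sampler is regular and has conditional mean $\iota(v)y$. Letting $N\to\infty$ gives $\mathcal G_d(t,\infty)\le\mathcal G(\iota(v)y)$.

**Step 3: its gap.** Expand the square and apply Lemma C.2. Since $T\preceq2\tau$, Lemma C.4 gives
$$\lim_d\mathcal G(\iota(v)y)=\langle T(v-v^\star),v-v^\star\rangle\le2\tau\Big(\sum_{j=k}^L\rho^{2j+2}g(j+1,k)+\sum_{j>L}\rho^{2j+2}\Big).$$
Let $L\to\infty$ and use Lemma C.3 to obtain
$$\limsup_d\mathcal G_d(t,\infty)\le\frac{2\tau\,\rho^{4t-2}}{(2t-2)^2}\sum_{i\ge0}(i+2)^3\rho^{2i}.$$
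Finally, $e_{2t}\ge\sqrt\gamma\,\rho(1-\rho^2)\rho^{4t}$ and $2t-2\ge t$. This proves the theorem. ∎
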